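# Preserving weak acyclicity: A decidability frontier for the predecessor operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly acyclic diagrams (WADs) extend ordered binary decision diagrams to infinite languages. However, the predecessors of a weakly acyclic language need not form a weakly acyclic language. We ask which transition relations *preserve* weak acyclicity, and whether this can be decided from a transducer. For fixed-length regular relations, we show that the problem is PSPACE-complete, even if the relation is itself a WAD over pairs of bits. The problem is also decidable for finite-valued rational relations, which extends a known result on rational functions. Two small changes to the fixed-length problem make it undecidable. One is to allow automatic relations, whose words may differ in length. The other is to enlarge the weakly acyclic languages with suffix conditions such as $(a+b)^*b$. The latter result holds for every class between this enlargement and the languages of two-variable first-order logic.

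## 1 Introduction

A symbolic model checker stores sets of configurations in a data structure, and repeatedly applies the *pre* operation, which returns the immediate predecessors of a set. For finite-state systems, the standard data structure is the ordered binary decision diagram (OBDD) [4]. Blondin et al. [3] recently extended it to infinite sets. Their *weakly acyclic diagrams* (WADs) are minimal DFAs whose only simple cycles are self-loops, and they support the recursive, memoized algorithms of OBDDs.

One property of OBDDs is lost, namely closure under *pre*. Consider the relation that changes one occurrence of $p$ into $q$ in a word over $\{p,q,r\}$. The language $(p+r)^*q$ is weakly acyclic, but its set of predecessors $(p+r)^*p$ is not.

Accordingly, the general algorithm for *pre* in [3] takes weak acyclicity of the result as a precondition. The precondition is proved there for upward-closed sets of several well-structured systems. It also follows from a condition called *pre-compatibility*, but only a function can be pre-compatible with every language. Outside these cases there is no guarantee, and seven of the 35 regular model checking benchmarks of [3] remained unresolved for this reason.

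This suggests asking which relations *preserve weak acyclicity*, in the sense that every weakly acyclic language has a weakly acyclic set of predecessors. For such a relation, backward reachability can be run on WADs from any initial WAD. The question quantifies over infinitely many languages, and the answer is not apparent from the shape of the transducer. For instance, token passing preserves weak acyclicity over two letters, but not over three.

We determine the status of this problem for the following relations and language classes. Here DA is the class of languages definable in two-variable first-order logic.

| Relations | Class to be preserved | Problem |
|---|---|---|
| fixed-length regular | weakly acyclic | PSPACE-complete (Theorem 2) |
| finite-valued rational | weakly acyclic | decidable (Theorem 3) |
| automatic | weakly acyclic | undecidable (Theorem 4) |
| fixed-length regular | any class between "weakly acyclic with suffix conditions" and DA | undecidable (Theorem 5) |
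| fixed-length regular | languages of partially ordered NFAs | decidable (Proposition 4) |

Our starting point is that, for any rational relation, it suffices to test languages $vB^*w$ with a single star. In a fixed-length relation, $v$ is aligned with the start of the input and $w$ with its end, so an automaton can search through all tests. In the two undecidable cases, a finite word can slide along the input, and this is enough to express a tiling problem.

**Related work.** Weakly acyclic languages are the $\mathcal R$-trivial languages [5]. Preservation of a class of languages under inverse image is known as *continuity*. Pin and Silva [11] gave a topological treatment that covers relations.

The closest work is by Cadilhac, Carton and Paperman [6]. They prove that continuity of rational *functions* is decidable for several varieties, including the $\mathcal R$-trivial languages and DA. To our knowledge, these two problems have not been decided beyond functions. Theorems 2 and 3 do so for the first, and Theorem 5 shows that the second is undecidable already for fixed-length relations. The idea of comparing the outputs on two pumped inputs is an elementary form of their Preservation Lemma.

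Krötzsch, Masopust and Thomazo [10] show that it is PSPACE-complete to decide whether an NFA accepts a weakly acyclic language. This gives hardness of our problem for nondeterministic transducers. Our lower bound also guesses an error in a computation, but applies to deterministic weakly acyclic transducers. Our use of counters to compare outputs follows Gurari and Ibarra [7].

**Structure of the paper.** Section 2 fixes notation, and Section 3 reduces preservation to one-star tests. Section 4 contains the decision procedures and the lower bound. Section 5 treats automatic relations and larger language classes, and Section 6 concludes. Three lemmas are proved in the appendix.

## 2 Weakly acyclic languages and relations

We write $\mathrm{alph}(z)$ for the set of letters of a word $z$. A DFA is *weakly acyclic* if no two distinct states are reachable from each other. In such a DFA, a state fixed by a word $z$ is fixed by every letter of $z$. Transitions that we leave unspecified lead to a rejecting sink.

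A language is weakly acyclic if such a DFA accepts it. These languages are closed under Boolean operations, and they are exactly those described by the expressions
$$r ::= \emptyset \mid \Lambda^* \mid \Lambda^* a\, r \mid r+r,$$
where $\Lambda$ is a set of letters and $a\notin\Lambda$ [3]. In particular, finite and cofinite languages are weakly acyclic, and prefixing a language by a word maintains the property.

**Lemma 1.** *Let $K\subseteq\Sigma^*$ be regular.*

*(a) If $K$ is weakly acyclic, $s,z,t\in\Sigma^*$ and $x\in\mathrm{alph}(z)^*$, then $sz^nt\in K\iff sz^nxt\in K$ for all large $n$.*

*(b) If $K$ is not weakly acyclic, then there are $s,t\in\Sigma^*$, $z\in\Sigma^+$ and $x\in\mathrm{alph}(z)^*$ such that $sz^nt\in K$ and $sz^nxt\notin K$ for all $n\ge0$.*

*Proof.* (a) In a weakly acyclic DFA, the state reached on $sz^n$ is eventually constant. It is fixed by $z$, and hence by $x$.

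(b) The minimal DFA of $K$ has distinct states with $q\xrightarrow{x}q'\xrightarrow{y}q$. Some word $t$ is accepted from exactly one of them, by symmetry from $q$. Let $s$ lead to $q$, and let $z=xy$. ∎

A relation $R\subseteq\Sigma^*\times\Gamma^*$ is *rational* if it is accepted by a *transducer*, that is, an NFA with labels in $(\Sigma\cup\{\varepsilon\})\times(\Gamma\cup\{\varepsilon\})$. For $(u,v)\in R$, we call $v$ an *output* on the *input* $u$. We consider three subclasses.

- $R$ is *fixed-length regular* if it is accepted by an NFA over $\Sigma\times\Gamma$.
- $R$ is *automatic* if it becomes fixed-length regular when the shorter word of each pair is padded on the right with a new letter $\bot$.
- $R$ is *finite-valued* if the number of outputs on an input is bounded by a constant.

Let $\mathrm{Pre}_R(L)=\{u:(u,v)\in R\text{ for some }v\in L\}$. This language is regular if $R$ is rational and $L$ is regular [2].

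**Definition 1.** A relation $R$ *preserves* a class of languages $\mathcal V$ if $\mathrm{Pre}_R(L)\in\mathcal V$ for every $L\subseteq\Gamma^*$ in $\mathcal V$. It *preserves weak acyclicity* if it preserves the class of weakly acyclic languages.

We allow $\Sigma\ne\Gamma$ for readability. Replacing both alphabets by their union does not affect preservation of weak acyclicity.

## 3 A family of tests for preservation

Let $B\subseteq\Gamma$. A word is *$B$-reduced* if it does not begin with a letter of $B$. We write $\mathrm{red}_B(w)$ for the word obtained by deleting from $w$ its longest prefix in $B^*$.

**Definition 2.** A *test* is a language $vB^*w$, where $B\subseteq\Gamma$, $v,w\in\Gamma^*$, and $w$ is $B$-reduced.

Every test is weakly acyclic. No other languages need to be considered.

**Theorem 1.** *A rational relation $R$ preserves weak acyclicity iff $\mathrm{Pre}_R(L)$ is weakly acyclic for every test $L$.*

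*Proof.* Only the "if" direction needs proof. Let $\mathcal T$ be a transducer for $R$, and let $\mathcal A$ be a weakly acyclic DFA for a language $L$. Suppose that $K=\mathrm{Pre}_R(L)$ is not weakly acyclic, and take $s,z,x,t$ from Lemma 1(b).

Let $n$ be at least the product of the numbers of states of $\mathcal T$ and $\mathcal A$. Fix an accepting run of $\mathcal T$ on $sz^nt$ with output in $L$. Cut it at the $n+1$ boundaries of the copies of $z$. At each cut, record the state of $\mathcal T$ and the state that $\mathcal A$ reaches on the output so far.

Two cuts, say $d\ge1$ copies apart, have the same record $(p,r)$. So the output factors as $v\beta w_0$, where $(z^d,\beta)$ labels a cycle of $\mathcal T$ at $p$, and both $v$ and $v\beta$ lead $\mathcal A$ to $r$.

Let $B=\mathrm{alph}(\beta)$ and $w=\mathrm{red}_B(w_0)$. Every letter of $B$ fixes $r$, and so $vB^*w\subseteq L$. Hence $K'=\mathrm{Pre}_R(vB^*w)$ is contained in $K$. Repeating the cycle shows that $sz^{n+cd}t\in K'$ for all $c\ge0$. On the other hand, $sz^{n+cd}xt$ is not even in $K$. By Lemma 1(a), $K'$ is not weakly acyclic. ∎

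*Example 1.* Consider token passing, $R=\{(x10y,\,x01y):x,y\in\Sigma^*\}$, with $\Sigma=\Gamma=\{0,1\}$. This relation is not finite-valued. We check the three kinds of tests.

- If $B=\emptyset$, there are finitely many predecessors.
- If $B=\{b\}$, the factor $01$ cannot lie inside the starred block. So the predecessors form a finite union of words and of languages $yb^*y'$.
- If $B=\Sigma$, then $w=\varepsilon$. The predecessors form the union of finitely many languages $y\Sigma^*$ and of $v\Sigma^*10\Sigma^*=v0^*11^*0\Sigma^*$.

All these languages are weakly acyclic, so $R$ preserves weak acyclicity. Over $\Sigma=\Gamma=\{0,1,2\}$ it does not, since $\mathrm{Pre}_R(\Sigma^*)$ contains $(12)^n10$ but not $(12)^n0$. ∎

## 4 Deciding preservation

### 4.1 Fixed-length relations: a decision procedure

Let $\mathcal T=(Q,\Sigma\times\Gamma,\delta,Q_0,F)$ be an NFA accepting $R$. For $S\subseteq Q$ and $|u|=|v|$, let $S\cdot(u,v)$ be the set of states reached from $S$ on $(u,v)$. For $B\subseteq\Gamma$, let
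$$S\cdot(u,B)=\bigcup_{v\in B^{|u|}}S\cdot(u,v).$$
This set can be computed one letter of $u$ at a time. We write $\mathrm{Pre}_S$ for the predecessor operation of $\mathcal T$ with $S$ as its set of initial states.

If $S=Q_0\cdot(s_0,v)\cdot(s_1,B)$ and $|w|\le|u|$, then
$$s_0s_1u\in\mathrm{Pre}_R(vB^*w)\iff u\in\mathrm{Pre}_S(B^*w).\tag{1}$$
Indeed, the words of $vB^*w$ of length $|s_0s_1u|$ are those of $vB^{|s_1|}B^{|u|-|w|}w$.

**Definition 3.** A *defect* of $\mathcal T$ consists of

- a set $B\subseteq\Gamma$ and a set of states $S=Q_0\cdot(s_0,v)\cdot(s_1,B)$,
- a word $z$ with $S\cdot(z,B)=S$,
- words $x,x'\in\mathrm{alph}(z)^*$ and $t\in\Sigma^*$, and
- a $B$-reduced word $w$ with $|w|\le\min(|xt|,|x't|)$,

such that $xt\in\mathrm{Pre}_S(B^*w)$ and $x't\notin\mathrm{Pre}_S(B^*w)$.

**Proposition 1.** *A fixed-length regular relation $R$ accepted by $\mathcal T$ preserves weak acyclicity iff $\mathcal T$ has no defect.*

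*Proof.* ⇒) Given a defect, let $K=\mathrm{Pre}_R(vB^*w)$ and $s=s_0s_1$. By (1), we have $sz^nxt\in K$ and $sz^nx't\notin K$ for all $n$. If $K$ were weakly acyclic, then by Lemma 1(a) each of these words would belong to $K$ iff $sz^nt$ does, for large $n$. So $K$ is not weakly acyclic.

⇐) Suppose that $R$ does not preserve weak acyclicity. By Theorem 1, there is a test such that $K=\mathrm{Pre}_R(vB^*w)$ is not weakly acyclic. Take $s,z,x,t$ from Lemma 1(b). The conclusion of that lemma still holds if we replace $s$ by $sz^i$, or $z$ by a positive power of $z$.

We may therefore assume that $s=s_0s_1$ with $|s_0|=|v|$. The sets $Q_0\cdot(s_0,v)\cdot(s_1z^n,B)$ are ultimately periodic in $n$. So we may also assume that $S=Q_0\cdot(s_0,v)\cdot(s_1,B)$ satisfies $S\cdot(z,B)=S$.

Let $y=z^{|w|}$. Then $syt\in K$, $syxt\notin K$ and $|w|\le|y|$. By (1), the words $y$ and $yx$, in the roles of $x$ and $x'$, complete a defect. ∎

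**Proposition 2.** *The existence of a defect can be decided in polynomial space.*

*Proof.* By Savitch's theorem, a nondeterministic procedure suffices. It guesses all words letter by letter, and stores only sets of states and of letters.

1. Guess $B$, $(s_0,v)$ and $s_1$, and compute $S$.
2. Guess $z$, record $A=\mathrm{alph}(z)$, and check that $S\cdot(z,B)=S$.
3. Starting from two copies $S_1,S_2$ of $S$, read $xt$ and $x't$ as described below.
4. Accept if $S_1$ meets $F$ and $S_2$ does not.

In Step 3, the two words are aligned at their right ends. First, the copy with the longer word advances alone, by steps $(a,B)$ with $a\in A$. Then both copies advance in lockstep, subject to two independently guessed switching points.

Before the *input* switch, each copy reads its own letter from $A$. After it, both read a common letter from $\Sigma$, and these letters spell $t$. Before the *output* switch, both copies use the output set $B$. After it, both use a common output letter, the first of which lies outside $B$, and these letters spell $w$. Either switch may occur at the very end.

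The condition $|w|\le\min(|xt|,|x't|)$ says exactly that the output switch falls within the lockstep phase. Hence the procedure can accept iff there is a defect. ∎

### 4.2 Fixed-length relations: a matching lower bound

A *mask* is a word over $\{0,1,?\}$. A binary word of the same length *matches* it if they agree outside the question marks. We identify a set of masks with the set of words matching one of them. The following lemma, proved in Appendix A, encodes a space-bounded computation.

**Lemma 2.** *Given $e\in\{0,1\}^+$ and a finite nonempty set $\mathcal F$ of masks, let $H$ be the set of binary words that end with $e$ and have no factor in $\mathcal F$. It is PSPACE-hard to distinguish between the following cases:*

*(i) $H$ is finite;*

*(ii) $z^*t\subseteq H$ for some words $z,t$ with $\mathrm{alph}(z)=\{0,1\}$.*

**Proposition 3.** *Preservation of weak acyclicity is PSPACE-hard for relations given by weakly acyclic DFAs over $\{0,1\}\times\{0,1\}$.*

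*Proof.* Let $\Sigma=\Gamma=\{0,1\}$, and let $e,\mathcal F$ be as in Lemma 2. Let $\mathcal E$ consist of the $|e|$ masks of length $|e|$ that fix a single position to the bit opposite to that of $e$. Give the masks of $\mathcal F$ and of $\mathcal E$ distinct binary names of a common, logarithmic length $\kappa$.

The initial state $p$ of the transducer loops on $(0,0)$ and $(1,1)$. On $(0,1)$ or $(1,0)$, it moves to the root of a binary tree of depth $\kappa$. The tree ignores the input and branches on the output, which thereby names a mask. The transducer then copies input letters while checking that they match this mask. After a mask of $\mathcal E$, it enters an accepting state with no further transitions. After a mask of $\mathcal F$, it enters an accepting state $p'$ that loops on $(0,0)$ and $(1,1)$.

This is a weakly acyclic DFA of polynomial size. Its relation $R$ satisfies
$$K:=\mathrm{Pre}_R(\Sigma^*)=\Sigma^{\kappa+1}\Sigma^*(\mathcal F\Sigma^*\cup\mathcal E).$$
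Thus, for $|u|=\kappa+1$ and $|u'|\ge|e|$, we have $uu'\notin K$ iff $u'\in H$.

*Case (i).* Here $K$ is cofinite. We check all tests $vB^*w$.

- If $B=\emptyset$, there are finitely many predecessors.
- If $B=\Sigma$, the predecessors form a finite union of languages $s\,\mathrm{Pre}_{\{q\}}(\Sigma^*)$. For $q=p$, the second factor is $K$. For any other state, it is $X\cup Y\Sigma^*$ with $X,Y$ finite.
- If $B=\{b\}$, the only useful self-loops with output $b$ are the loops $(b,b)$ at $p$ and $p'$. So the predecessors form a finite union of words and of languages $y_0b^*y_1$ and $y_0b^*y_1b^*y_2$. Rewriting $b^*b$ to $bb^*$, and $b^*b^*$ to $b^*$, turns these into weakly acyclic expressions.

By Theorem 1, $R$ preserves weak acyclicity.

*Case (ii).* Every suffix of $z^nt$ of length at least $|e|$ is in $H$, so $z^nt\notin K$ for large $n$. If $x$ matches a mask of $\mathcal F$, then $x\in\mathrm{alph}(z)^*$ and $z^nxt\in K$ for large $n$. By Lemma 1(a), $K$ is not weakly acyclic. ∎

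Propositions 1–3 yield:

**Theorem 2.** *Given an NFA over $\Sigma\times\Gamma$, it is PSPACE-complete to decide whether its relation preserves weak acyclicity. Hardness holds for weakly acyclic DFAs with $\Sigma=\Gamma=\{0,1\}$.*

Exchanging input and output gives the same result for the *post* operation.

### 4.3 Finite-valued relations

Some relations of [3] change the length of a word once their padding is removed. This is the case for Petri nets, and for semi-lossy channel systems with a fixed number of processes. These relations are finite-valued. We handle them by comparing the outputs on pumped inputs directly.

A *pump* is a triple $\pi=(\alpha,\beta,\gamma)$ of words over $\Gamma$. We write $\pi(n)=\alpha\beta^n\gamma$. If $\beta=\varepsilon$, the *type* of $\pi$ is the word $\alpha\gamma$. Otherwise, it is the pair
$$\big(\alpha\beta^\omega,\ \mathrm{red}_{\mathrm{alph}(\beta)}(\gamma)\big),$$
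whose first component is an infinite word. The next lemma is a special case of the description of free profinite $\mathcal R$-trivial monoids [1]. Appendix A gives a direct proof.

**Lemma 3.** *(a) If $L$ is weakly acyclic, then the truth value of "$\pi(n)\in L$" is constant for large $n$, and this value depends only on $L$ and the type of $\pi$.*

*(b) If $\pi$ and $\pi'$ have different types, then some weakly acyclic language contains $\pi(n)$ and not $\pi'(n)$, for all large $n$.*

**Theorem 3.** *Given a transducer for a finite-valued rational relation, it is decidable whether the relation preserves weak acyclicity.*

*Proof.* By Weber's theorem [14], we can compute rational partial functions $f_1,\dots,f_k$ whose union is the relation $R$. Each of them is effectively computed by a bimachine [2]. So we can compute a morphism $\mu$ from $\Sigma^*$ to a finite monoid $M$, and maps $o_i\colon M\times\Sigma\times M\to\Gamma^*$, with the following property. For a nonempty word $u=a_1\cdots a_m$, the value $\mu(u)$ determines whether $f_i(u)$ is defined, and if it is, then
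$$f_i(u)=\prod_{j=1}^m o_i\big(\mu(a_1\cdots a_{j-1}),\,a_j,\,\mu(a_{j+1}\cdots a_m)\big).\tag{2}$$

A *frame* is a tuple $(s,z,y,x,t)$ of words such that $z\ne\varepsilon$, $x,y\in\mathrm{alph}(z)^*$, $\mu(sz)=\mu(s)$ and $\mu(zy)=\mu(y)$. For $n\ge1$, let $u_n=sz^nyt$ and $u'_n=sz^nyxt$.

Whether $f_i(u_n)$ is defined does not depend on $n$. If it is, then (2) gives $f_i(u_n)=\alpha\beta^n\gamma$, where $\alpha,\beta,\gamma$ are the contributions of $s$, of one copy of $z$, and of $yt$. We call these triples the *left pumps* of the frame. The *right pumps* are obtained in the same way from $u'_n$.

We claim that $R$ preserves weak acyclicity iff, in every frame, the left and right pumps have the same set of types.

Suppose that some pump has a type that is missing on the other side. By Lemma 3(b) and closure under intersection, there is a weakly acyclic $L$ that eventually contains the values of this pump and avoids those of all pumps on the other side. For large $n$, exactly one of $u_n,u'_n$ is then in $\mathrm{Pre}_R(L)$. By Lemma 1(a), applied to $y$ and to $yx$, this language is not weakly acyclic.

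Conversely, let $L$ be weakly acyclic while $\mathrm{Pre}_R(L)$ is not. Take $s,z,x,t$ from Lemma 1(b), and replace $z$ by a positive power such that $\mu(z)$ is idempotent. Then $(sz,z,z,x,t)$ is a frame in which every $u_n$ is in $\mathrm{Pre}_R(L)$ and no $u'_n$ is. By Lemma 3(a), its two sets of types differ. This proves the claim.

Call two pumps $(\alpha,\beta,\gamma)$ and $(\alpha',\beta',\gamma')$ *visibly different* if one of the following holds:

- exactly one of $\beta,\beta'$ is empty;
- both are empty, and $\alpha\gamma\ne\alpha'\gamma'$;
- neither is empty, and neither of $\alpha\beta,\alpha'\beta'$ is a prefix of the other;
- neither is empty, and $\mathrm{red}_{\mathrm{alph}(\beta)}(\gamma)\ne\mathrm{red}_{\mathrm{alph}(\beta')}(\gamma')$.

Visibly different pumps have different types. Replacing $z$ by $z^r$ in a frame replaces each $\beta$ by $\beta^r$ and changes no type. For large $r$, it makes all pumps of different types visibly different. So $R$ fails to preserve weak acyclicity iff some frame has a pump that is visibly different from all pumps on the other side.

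Encode a frame as the word $s\#z\#y\#x\#t$, where $\#$ is a new letter. Being a frame, the existence of each pump, and the emptiness of each $\beta$ are regular properties of the code. Every word compared in the list above is a rational function of the code. Indeed, a transducer can guess and verify the values of $\mu$ needed in (2), as well as $\mathrm{alph}(\beta)$.

Given two rational functions, a one-way machine can check that neither value is a prefix of the other. It guesses a position in each value, checks that the two letters differ, and uses two counters to check that the positions are equal. To check that the values are unequal, it may alternatively compare their lengths. Each counter first increases and then decreases.

Languages of one-way nondeterministic reversal-bounded counter machines are effectively closed under union and intersection, and their emptiness is decidable [9]. Our condition on frames is a finite positive Boolean combination of regular properties and such checks. Hence we can decide whether some frame satisfies it. ∎

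## 5 Limits of decidability

### 5.1 Automatic relations and suffix conditions

Blondin et al. [3] propose extending WADs to languages such as $(a+b)^*b$. Let $\mathcal W_{\mathrm{suf}}$ be the class of finite unions of languages $L\cap\Sigma^*y$, where $L$ is weakly acyclic and $y$ is a word. It is closed under union and intersection, and is contained in DA.

We use two standard facts about DA (see [6,13]). First, its languages are star-free. Second, if $K\in\mathrm{DA}$ and $x\in\mathrm{alph}(z)^*$, then
$$z^n\in K\iff z^nxz^n\in K\quad\text{for all large }n.\tag{3}$$

**Theorem 4.** *It is undecidable whether an automatic relation preserves weak acyclicity. This holds even if no output is longer than its input and the padded relation is given by a weakly acyclic DFA.*

**Theorem 5.** *Let $\mathcal V$ be any class of languages with $\mathcal W_{\mathrm{suf}}\subseteq\mathcal V\subseteq\mathrm{DA}$. It is undecidable whether a fixed-length regular relation preserves $\mathcal V$. This holds even if the relation is given by a weakly acyclic DFA.*

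In both theorems, the input alphabet is part of the instance, and the output alphabet is $\{0,1\}$. We reduce from the question of whether a finite set of Wang tiles can tile some torus, which is undecidable [8]. The next lemma, proved in Appendix B, states this question in terms of words.

**Lemma 4.** *From a finite set of Wang tiles, one can compute an alphabet $\Sigma$ and sets $E_0,E_1\subseteq\Sigma\times\Sigma$ such that the languages*
$$W_k=\{a_0a_1\cdots a_{k+1}\in\Sigma^{k+2}:(a_0,a_k)\in E_0\text{ or }(a_0,a_{k+1})\in E_1\},\qquad k\ge1,$$
*have the following properties.*

*(a) $a^{k+2}\in W_k$ for all $a\in\Sigma$ and all $k$.*

*(b) If the tiles can tile a torus, then there are $k$ and $z\in\Sigma^+$ such that no power of $z$ has a factor in $W_k$.*

*(c) Otherwise, for each $k$, all sufficiently long words have a factor in $W_k$.*

*Proof of Theorems 4 and 5.* We use two relations that mark an occurrence of some $W_k$ in the input:
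$$\begin{aligned}
R_1&=\{(u,\ 0^i\,10^{k-1}11): i\ge0,\ k\ge1,\ u\in\Sigma^iW_k\Sigma^*\},\\
R_2&=\{(u,\ 0^i\,10^{k-1}11\,0^j): i,j\ge0,\ k\ge1,\ u\in\Sigma^iW_k\Sigma^j\}.
\end{aligned}$$
A weakly acyclic DFA for $R_2$ loops on output $0$, reads $(a,1)$ and stores $a$, loops again on output $0$, and reads $(b,1)(c,1)$. If $(a,b)\in E_0$ or $(a,c)\in E_1$, it enters an accepting state that loops on output $0$. Changing the output of this last loop to $\bot$ gives a weakly acyclic DFA for the padded version of $R_1$.

We show that $R_1$ preserves weak acyclicity iff no torus can be tiled, and likewise for $R_2$ and $\mathcal V$.

*Suppose that a torus can be tiled.* Take $k,z$ from Lemma 4(b), and let $a$ be a letter of $z$. The languages $L=0^*10^{k-1}11$ and $L0^*$ are weakly acyclic, and
$$\mathrm{Pre}_{R_1}(L)=\mathrm{Pre}_{R_2}(L0^*)=\Sigma^*W_k\Sigma^*.$$
For every $n$, this language contains $z^na^{k+2}z^n$ but not $z^n$. By (3), it is not in DA. So it is neither weakly acyclic nor in $\mathcal V$.

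*Suppose that no torus can be tiled.* It suffices to show that, for every star-free $L$, the language $\mathrm{Pre}_{R_1}(L)$ is weakly acyclic and $\mathrm{Pre}_{R_2}(L)\in\mathcal W_{\mathrm{suf}}$.

Call a subset of $\mathbb N$ *basic* if it is a singleton or of the form $[n,\infty)$. Write $\Sigma^I$ for the set of words whose length is in $I$. Since $L$ is star-free, there is an $N$ such that $y0^Ny'\in L\iff y0^{N+1}y'\in L$ for all $y,y'$. Hence both predecessor sets are finite unions of languages
$$X=\bigcup_{k\in D}\Sigma^IW_k\Sigma^J$$
with $I,D,J$ basic. For $R_1$, we always have $J=\mathbb N$.

By the definition of $W_k$, each $X$ is in turn a finite union of languages
$$Y=\Sigma^Ia\,\Sigma^{D'}b\,\Sigma^{J'},$$
where $(D',J')$ is $(D-1,J+1)$ or $(D,J)$. Let $i,d,j$ be the least elements of $I,D',J'$.

*Case 1: $I$ and $J$ are infinite.* By Lemma 4(c), $X$ is cofinite, and hence weakly acyclic.

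*Case 2: $I$ is a singleton and $J$ is infinite.* Depending on whether $D'$ is a singleton or infinite, $Y$ equals
$$\Sigma^ia\Sigma^db\Sigma^j\Sigma^*\quad\text{or}\quad\Sigma^ia\Sigma^d(\Sigma\setminus\{b\})^*b\Sigma^j\Sigma^*.$$
Both languages are weakly acyclic.

*Case 3: $J$ is a singleton.* This case occurs only for $R_2$. Let $G=D'+1+j$ and $g=\min G$. Then
$$Y=\Sigma^Ia\Sigma^G\ \cap\ \Sigma^*b\Sigma^j.$$
The second language is in $\mathcal W_{\mathrm{suf}}$. The first is weakly acyclic if $I$ is a singleton. If $I$ and $G$ are infinite, it equals $\Sigma^i(\Sigma\setminus\{a\})^*a\Sigma^g\Sigma^*$, which is weakly acyclic too. In the remaining case, it equals $\Sigma^{i+1+g}\Sigma^*\cap\Sigma^*a\Sigma^g$. So $Y\in\mathcal W_{\mathrm{suf}}$ in every case. ∎

### 5.2 Partially ordered NFAs

Another way to accommodate $(a+b)^*b$ is to use *partially ordered NFAs* (poNFAs), that is, arbitrary NFAs whose only simple cycles are self-loops. Their languages strictly include DA, and yet preservation becomes decidable again.

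These languages form level $3/2$ of the Straubing–Thérien hierarchy. By a theorem of Pin and Weil [12], a regular language $K$ belongs to this level iff
$$sz^nt\in K\implies sz^nxz^nt\in K\tag{4}$$
for all $s,t,x,z$ with $\mathrm{alph}(x)=\mathrm{alph}(z)$, and all $n\ge1$ such that $z^n$ is idempotent in the syntactic monoid of $K$. This condition is decidable.

**Proposition 4.** *It is decidable whether a fixed-length regular relation preserves the languages of poNFAs.*

*Proof.* Let $R$ and $\mathcal T$ be as in Section 4.1. We first show that it suffices to consider the languages $vB^*w$, now with arbitrary $w$.

Suppose that a poNFA $\mathcal A$ accepts $L$, and that $K=\mathrm{Pre}_R(L)$ violates (4). After replacing $z$ by a power, we have $sz^nt\in K$ and $sz^nxz^nt\notin K$ for all $n\ge1$. Let $N$ be the product of the numbers of states of $\mathcal T$ and $\mathcal A$.

Argue as in Theorem 1, with $n=N!$, an accepting run of $\mathcal A$, and the first $N+1$ cuts. We obtain $d\le N$ and $vB^*w_0\subseteq L$ such that $K'=\mathrm{Pre}_R(vB^*w_0)$ contains $sz^{N!+cd}t$ for all $c\ge0$. These exponents include all positive multiples of $N!$, and so include one for which the power of $z$ is idempotent for $K'$. As $K'\subseteq K$, the language $K'$ violates (4).

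Now let $|u|=|v|$ and $|u'|=|w|$. Put $S=Q_0\cdot(u,v)$, and let $F'$ be the set of states from which $(u',w)$ is accepted. Then $uyu'\in\mathrm{Pre}_R(vB^*w)$ iff $y$ belongs to
$$K_{S,B,F'}=\{y:S\cdot(y,B)\cap F'\ne\emptyset\}.$$
So $K_{S,B,F'}$ is a two-sided quotient of $\mathrm{Pre}_R(vB^*w)$. Conversely, $\mathrm{Pre}_R(vB^*w)$ is the union of the languages $uK_{S,B,F'}u'$ over all such $u,u'$.

Languages of poNFAs are closed under quotients, finite unions, and concatenation with words. Therefore $R$ preserves them iff every $K_{S,B,F'}$ arising in this way satisfies (4). There are finitely many such triples $(S,B,F')$, and they can be computed by forward and backward subset constructions. ∎

## 6 Conclusion

For a fixed-length regular relation, one can decide in polynomial space whether the predecessor operation stays within WADs on every input, and the problem is PSPACE-complete. It remains decidable for finite-valued rational relations. It becomes undecidable for automatic relations, and also when suffix conditions are added to the languages.

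These results concern whether a WAD for the predecessors exists, and do not bound its size. A natural next step is to characterize the preserving relations for which this WAD always has size polynomial in that of the input WAD.

## A Missing proofs of Section 4

*Proof of Lemma 2.* Fix a deterministic linear bounded automaton $\mathcal M$ whose halting problem is PSPACE-hard. For example, take one that evaluates quantified Boolean formulas and loops instead of rejecting.

On a given input, write its configurations $c_0,c_1,\dots$ as words of a common length $\ell\ge2$ over a fixed alphabet $\Delta=\{1,\dots,m\}$. Each starts with a separator $\#\in\Delta$, and the control state is attached to the scanned cell. In the concatenation $c_0c_1\cdots$, the letter at position $j+\ell$ is given by a partial function $f$ of the letters at positions $j-1,j,j+1$. We leave $f$ undefined when its middle argument carries a halting state. Thus $\mathcal M$ runs forever iff this rule extends $c_0\#$ indefinitely.

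Encode letters by the morphism $h(i)=11\,0^i\,1\,0^{m+1-i}$, whose blocks have length $r=m+4$. In a concatenation of blocks, the factor $11$ occurs only at the start of a block. Consider all masks
$$h(abc)\ ?^{\,r(\ell-2)}\ d,$$
where $a,b,c\in\Delta$, $d\in\{0,1\}^r$, and either $f(a,b,c)$ is undefined or $d\ne h(f(a,b,c))$. As $\mathcal M$ is fixed, there are constantly many such masks. Let $\mathcal F$ consist of their reversals, and let $e$ be the reversal of $h(c_0\#)$.

Suppose that $H$ is infinite. By König's lemma, some infinite word starts with $h(c_0\#)$ and avoids the displayed masks. The masks force each subsequent block to follow the rule $f$, so $\mathcal M$ runs forever. Hence (i) holds if $\mathcal M$ halts.

Suppose that $\mathcal M$ runs forever. A displayed mask can match in $h(c_0c_1\cdots)$ only at the start of a block, and so it never matches. This infinite word is ultimately periodic. Write it as $t'z'^\omega$, where $t'$ begins with $h(c_0\#)$. The word $z'$ contains both bits, so the reversals of $z'$ and $t'$ satisfy (ii). ∎

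*Proof of Lemma 3.* (a) This is clear if $\beta=\varepsilon$. Otherwise, the run of a weakly acyclic DFA for $L$ on $\alpha\beta^\omega$ is eventually constant, say in state $r$. Every letter of $\beta$ fixes $r$. So, for large $n$, the word $\pi(n)$ is accepted iff $\mathrm{red}_{\mathrm{alph}(\beta)}(\gamma)$ is accepted from $r$.

(b) Let $\pi'=(\alpha',\beta',\gamma')$. If $\beta=\varepsilon$, take $\{\alpha\gamma\}$. If $\beta\ne\varepsilon=\beta'$, take the complement of $\{\alpha'\gamma'\}$.

Now let both $\beta$ and $\beta'$ be nonempty. If $\alpha\beta^\omega\ne\alpha'\beta'^\omega$, take $v\Gamma^*$, where $v$ is a prefix of the first word but not of the second. Otherwise, $\beta$ and $\beta'$ have the same set of letters $B$, and $\mathrm{red}_B(\gamma)\ne\mathrm{red}_B(\gamma')$. Let $v$ be a prefix of $\alpha\beta^\omega$ longer than $\alpha$ and $\alpha'$. For large $n$, we have $\pi(n)\in vB^*\mathrm{red}_B(\gamma)$ and $\pi'(n)\in vB^*\mathrm{red}_B(\gamma')$. These two tests are disjoint, so we take the first. ∎

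## B Missing proofs of Section 5

*Proof of Lemma 4.* We may assume that no tile has the same colour on its left and right sides. To ensure this, replace each tile by two copies whose left and right colours are tagged with $(0,1)$ and with $(1,0)$, respectively. This does not affect whether some torus can be tiled.

We first lay out the rows of a torus in one sequence. Let $\Delta$ be the set of triples $(\tau,c,m)$, where $\tau$ is a tile, $c$ is a colour, and $m\in\{0,1\}$. The bit $m=1$ *marks* the end of a row, and $c$ is the colour at which the row wraps around.

Define two relations on $\Delta$. A pair $((\tau,c,m),(\tau',c',m'))$ belongs to $\mathrm{Hor}$ if

- $m=0$, $\mathrm{right}(\tau)=\mathrm{left}(\tau')$ and $c=c'$; or
- $m=1$, $\mathrm{right}(\tau)=c$ and $\mathrm{left}(\tau')=c'$.

It belongs to $\mathrm{Ver}$ if $\mathrm{top}(\tau)=\mathrm{bottom}(\tau')$ and $m=m'$. By our assumption on the tiles, $\mathrm{Hor}$ is irreflexive.

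Call an infinite sequence $g$ over $\Delta$ *$k$-valid* if $(g_j,g_{j+1})\in\mathrm{Hor}$ and $(g_j,g_{j+k})\in\mathrm{Ver}$ for all $j$. Listing the rows of a tiled torus of width $k$ cyclically gives a periodic $k$-valid sequence.

Conversely, suppose that a $k$-valid sequence exists. The constraints involve only windows of length $k+1$, so there is a periodic one, which we index by $\mathbb Z$. If it has no marks, then placing the tile of $g_{x+ky}$ at position $(x,y)$ gives a tiling that is periodic in both directions.

Otherwise, let $i<j$ be consecutive marked positions. The marks have period $k$, so $i+ky$ and $j+ky$ are consecutive marked positions for every $y$. The tiles at positions $i+ky+1,\dots,j+ky$ then form a matching row whose leftmost and rightmost colours agree. Successive rows match vertically, and they repeat periodically. In both cases, a torus can be tiled.

Finally, let
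$$\Sigma=\{a=(a^0,a^1,a^2)\in\Delta^3:(a^0,a^1)\in\mathrm{Ver},\ (a^1,a^2)\in\mathrm{Hor}\},$$
$$E_0=\{(a,b):a^1\ne b^0\},\qquad E_1=\{(a,b):a^2\ne b^0\}.$$

(a) If the word consisting of $k+2$ copies of $a$ were not in $W_k$, then we would have $a^1=a^0=a^2$. This is impossible, since $\mathrm{Hor}$ is irreflexive.

(b) Let $g$ be a periodic $k$-valid sequence. The letters $u_j=(g_j,g_{j+k},g_{j+k+1})$ belong to $\Sigma$, and they form a periodic word $z^\omega$ with no factor in $W_k$.

(c) Suppose that arbitrarily long words avoid $W_k$. By König's lemma, so does an infinite word $u_0u_1\cdots$. Let $g_j=u_j^0$. Avoiding $W_k$ means that $u_j=(g_j,g_{j+k},g_{j+k+1})$ for all $j$. So $g_kg_{k+1}\cdots$ is $k$-valid, and a torus can be tiled. ∎
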